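# Learning Augmented Naive Bayes Classifiers When the Class Variable Has Many Parents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented naive Bayes (ANB) constraint is used to protect generative learning from class variables with many parents. Its known guarantees fix the number $n$ of features and rely on eventually representing the true distribution. With many parents, this can require exponentially many parameters. This paper determines what is learned long before that point.

Let the features have decaying dependence, and let the class depend weakly on each of them through a smooth function of an index, as in logistic regression. We prove that the class posterior of the ANB with the highest BIC, among all structures, converges to an explicit linear discriminant of the true index. For features from a sparse Bayesian network, with effects of order $n^{-1/2}$, this holds for all sample sizes $n\log n\ll N\le e^{o(\sqrt n)}$. It holds up to $e^{o(n)}$ if the class probabilities are bounded away from zero. Throughout this range, the learned network stays at a positive distance from the true distribution.

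For two classes and an increasing link, the limit is Bayes optimal when the link is symmetric. In general it has an explicit excess error, which can exceed 0.1 and which vanishes when the class prior alone is tuned. Under further conditions on the features, a constraint-based algorithm approaches the same limit in polynomial time from $O(n)$ samples, which is the optimal order.

# Chapter 1. Introduction

A Bayesian network classifier (BNC) estimates the joint distribution of a class variable and its features, and predicts by Bayes' rule. Friedman, Geiger, and Goldszmidt (1997) argued that joint likelihood is a poor criterion for this purpose when there are many features, because the term that describes the features dominates the term that describes the class. Nevertheless, Sugahara, Uto, and Ueno (2018) found that exact maximization of marginal likelihood competes well with discriminative learning, except when the class variable receives many parents. Their remedy was to learn an ANB, in which the class is a root and a parent of every feature. Kikuya (2021) replaced exact search with conditional independence (CI) tests and learned ANBs with more than a thousand features. On large datasets, these were much more accurate than general Bayesian networks (GBNs) learned by the same tests.

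The theory offered for these methods is consistency with a fixed number of features (Kikuya, 2021; Sugahara & Ueno, 2021; Sugahara, Kato, & Ueno, 2024). It concerns convergence to an independence map (I-map), a structure that can represent the true distribution. When the class really has many parents, conditioning on it makes them dependent, and an I-map ANB can be exponentially large. Consistency therefore leaves open whether the method works in the situation that motivated it.

Some related cases are understood. Domingos and Pazzani (1997) observed that naive Bayes can misplace the threshold of an $m$-of-$n$ concept, and that a constant shift repairs it. Growing dimension has been studied for given class-conditional models, with independent blocks (Pavlenko & von Rosen, 2002) or Gaussian features (Bickel & Levina, 2004). In regression, least squares recovers the direction of an index for Gaussian or elliptical covariates (Brillinger, 1982; Li & Duan, 1989), and does so approximately in other designs when the coefficients are spread out (Erdogdu, Bayati, & Dicker, 2019). Our result is an analogue of this last phenomenon. The new difficulty is that the estimator is a discrete generative model whose misspecified structure is selected from all directed acyclic graphs (DAGs).

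In this paper, we derive the limit of the learned ANB as the number of features grows. We show that likelihood maximization cannot profit from counting evidence twice, and that it must collect all of the evidence that is linear in the index. These two facts determine the classifier, although they do not determine its structure. We also give a constraint-based algorithm with the same limit, and compare that limit with the Bayes classifier and with other learning methods.

# Chapter 2. Bayesian Network

## 1. Learning Bayesian network classifiers

Let $X=(X_1,\dots,X_n)$ be binary features, let $Y\in\{1,\dots,r\}$ be the class variable, and let $P$ be their true distribution, with feature marginal $P_X$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm.

An ANB structure is identified with a DAG $H$ on the features. Let $\Pi_i$ be the set of feature parents of $X_i$, and let $F_i=\Pi_i\cup\{i\}$. Each structure is equipped with a topological order, and $X_{<i}$ denotes the features preceding $X_i$ in that order. With $s(H)=\sum_i2^{|\Pi_i|}$, the ANB has $rs(H)+r-1$ parameters.

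The distribution with this structure that minimizes $\mathrm{KL}(P\|\cdot)$ is $Q_H(x,c)=P(c)\prod_iP(x_i\mid x_{\Pi_i},c)$. Put $P_H(x)=\prod_iP(x_i\mid x_{\Pi_i})$. Bayes' rule gives

$$Q_H(x\mid c)=P_H(x)\prod_i\bigl(1+\varphi_{ci}(x)\bigr),\qquad \varphi_{ci}=\frac{P(c\mid X_{F_i})}{P(c\mid X_{\Pi_i})}-1. \tag{2.1}$$

Consequently,

$$\mathrm{KL}(P\|Q_H)=I(X;Y)+\mathrm{KL}(P_X\|P_H)-\Gamma(H),\qquad \Gamma(H)=\sum_iI(X_i;Y\mid X_{\Pi_i}). \tag{2.2}$$

The data are $N$ independent samples, with empirical distribution $\hat P$ and empirical mean $\hat E$. The BIC is the maximized log likelihood minus $\frac12\log N$ per parameter. BDeu is the marginal likelihood under Dirichlet priors that spread an equivalent sample size of 1 uniformly over each table. The Bayes factor $\mathrm{BF}(X_i,X_j\mid X_S)$ is the ratio of the BDeu scores of $X_i$ with parent sets $S\cup\{j\}$ and $S$. Parameters are estimated by their posterior means (EAP) under the same priors, and $\hat Q$ denotes the fitted network.

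For $a\le1$, the $\mathrm{Beta}(a,a)$ density is at least $a/2$. Also, the uniform prior gives a marginal likelihood of at least $1/(N+1)$ times the maximum likelihood. Hence each row of the table of a feature satisfies

$$0\le\log(\text{maximum likelihood})-\log(\text{marginal likelihood})\le\log\frac{2(N+1)}a. \tag{2.3}$$

**Theorem 2.1** (Agrawal, 2020). *For a distribution with $M$ outcomes, $E\exp\{\frac N2\mathrm{KL}(\hat P\|P)\}\le2^{M-1}$. In particular, $\mathrm{KL}(\hat P\|P)\le2(M+u)/N$ with probability at least $1-e^{-u}$.*

## 2. Class variables with many parents

We consider a sequence of distributions with $n\to\infty$. For a function $f$ of the features, let $\delta_j(f)$ be the largest change in $f$ caused by changing $x_j$ alone, and let $\delta(f)=(\delta_j(f))_j$.

For each $n$, let $U$ be an undirected graph on the features, of degree at most a constant $m$. Let $B_\rho(i)$ be the ball of radius $\rho$ around $i$ in $U$. Let $k(\rho)$ bound the sizes of these balls for all $n$.

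**Assumption 2.1** (Decaying dependence). *There are constants $b,L>0$, a function $\gamma(\rho)\to0$, and, for each $n$, a symmetric nonnegative matrix $D$, such that:*

1. *$P(x_i\mid x_{-i})\ge b$ for all $i$ and $x$.*
2. *$\delta(E[f\mid X_S])\le D\,\delta(f)$ coordinatewise, for every real $f$ and every set $S$.*
3. *$\sum_jD_{ij}\le L$ and $\sum_{j\notin B_\rho(i)}D_{ij}\le\gamma(\rho)$ for all $i$ and $\rho$.*

Condition 2 extends to vector-valued $f$ by taking inner products with unit vectors. Two standard examples follow.

- Every Markov chain satisfying condition 1 qualifies, with $D_{ij}=(1-2b)^{|i-j|}$. Indeed, two conditioned copies of the chain can be coupled to meet with probability at least $2b$ at each step.
- Let $P_X$ be a Markov network on $U$ satisfying condition 1, in which changing one neighbor changes $P(x_i\mid x_{-i})$ by at most $\alpha/m$, where $\alpha<1$. Dobrushin's comparison theorem (Föllmer, 1982) gives condition 2 with $D=\sum_{j\ge0}(\alpha A/m)^j$, where $A$ is the adjacency matrix of $U$. Then $\gamma(\rho)=\alpha^{\rho+1}/(1-\alpha)$. This covers positive Bayesian networks of bounded degree with sufficiently weak arcs, whatever their treewidth.

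**Assumption 2.2** (Many weak parents). *The class satisfies $P(Y=c\mid x)=\eta_c(z(x))$, where:*

1. *The link functions $\eta_c:\mathbb R^q\to(0,1)$ are fixed and have bounded first and second derivatives.*
2. *The index $z$ is a sum of functions of cliques of $U$, with $Ez=0$ and $\mathrm{Cov}(z)=I$.*
3. *The effects $w=\delta(z)$ satisfy $|w|\le L$ and $\tau:=\max_jw_j\to0$.*

The basic example is logistic regression on all $n$ features with coefficients of order $n^{-1/2}$. The learner knows none of $U$, $z$, and $\eta$.

Let $Z\sim\mathcal N(0,I)$, and define

$$\pi_c=E\eta_c(Z),\qquad \mu_c=\frac{E\nabla\eta_c(Z)}{\pi_c}=\frac{E[Z\eta_c(Z)]}{\pi_c},$$

$$\ell_c(t)=\mu_c\cdot t-\tfrac12|\mu_c|^2,\qquad \Gamma^*=\tfrac12\sum_c\pi_c|\mu_c|^2 .$$

The two expressions for $\mu_c$ agree by Gaussian integration by parts.

# Chapter 3. Proposed Method and Its Limit

In this chapter, we first describe a constraint-based algorithm. We then show that exact learning and this algorithm both lead to the following limit.

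**Definition 3.1.** *A learning method has the discriminant limit if*

$$\mathcal E:=E\sum_c\left|\hat Q(c\mid X)-\frac{\pi_ce^{\ell_c(z(X))}}{\sum_{c'}\pi_{c'}e^{\ell_{c'}(z(X))}}\right|\longrightarrow0,$$

*where the expectation is over the data and an independent test point $X$.*

## 1. Learning ANB using CI tests among the features

**Algorithm 1.** The inputs are the data, the degree bound $m$, and a radius $\rho$.

(1) Start from the complete undirected graph on the features. Delete the edge $ij$ if $\log\mathrm{BF}(X_i,X_j\mid X_S)<\sqrt N$ for some set $S$ of at most $m$ other features.

(2) Draw $X_i\to X_j$ whenever $i<j$ and their distance in the resulting graph is at most $\rho$.

(3) Make $Y$ a parent of every feature, and estimate the parameters by EAP.

For fixed $m$ and $\rho$, the running time is $O(Nn^{m+2})$. Unlike the method of Kikuya (2021), the algorithm neither conditions its tests on the class nor uses orientation rules. Step (1) is a standard search for a Markov network (cf. Bresler, Mossel, & Sly, 2013). Step (2) uses the nearby conditioning sets of Vecchia (1988).

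## 2. The likelihood of a sparse ANB

We first prove six lemmas. Assumptions 2.1 and 2.2 are in force from now on. Constants $C$ do not depend on $n$, $N$, $H$, or $\rho$, and constants $C_\rho$ may depend on $\rho$. We repeatedly use the fact that the operator norm of a symmetric nonnegative matrix is at most its largest row sum.

The first lemma is the usual martingale bound for weakly dependent variables (cf. Külske, 2003).

**Lemma 3.1.** *For real $f$ and $S\subseteq T$,*

$$\bigl|E[f\mid X_T]-E[f\mid X_S]\bigr|\le\sum_{j\in T\setminus S}(D\delta(f))_j,$$

$$\mathrm{Var}\,E[f\mid X_S]\le\sum_{j\in S}(D\delta(f))_j^2\le L^2|\delta(f)|^2.$$

**Proof:** The function $E[f\mid X_S]$ is an average of $E[f\mid X_T]$ over the coordinates in $T\setminus S$, so Assumption 2.1 gives the first bound. For the second, reveal $X_S$ one coordinate at a time and apply the first bound to each orthogonal increment. □

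For $i\notin S$, define the orthogonal projection

$$\Delta_{i|S}f=E[f\mid X_S,X_i]-E[f\mid X_S].$$

For a structure $H$, put

$$d_i=\Delta_{i|<i}\,z,\qquad h_i=\Delta_{i|\Pi_i}z,\qquad R(H)=\tfrac12\sum_c\pi_c\sum_i\|\mu_c\cdot(d_i-h_i)\|^2 .$$

The $d_i$ are martingale differences with sum $z$. Thus $R(H)$ measures how well the parent sets reproduce the increments of the index.

For a radius $\rho$, write $z=z^i+u^i$, where $z^i$ is $z$ with the coordinates in $B_\rho(i)$ set to zero. Then $u^i$ depends only on the coordinates in $B_{\rho+1}(i)$. Define

$$\omega=Dw,\qquad \beta_i=\sum_{j\in B_\rho(i)}w_j,\qquad \zeta_i=\sum_{j\notin B_\rho(i)}D_{ij}w_j\le\omega_i .$$

The assumptions and Lemma 3.1 give

$$|\Delta_{i|S}z|\le\omega_i,\qquad|\Delta_{i|S}z^i|\le\zeta_i,\qquad|u^i|\le\beta_i, \tag{3.1}$$

$$|\omega|\le C,\quad\max_i\omega_i\le C\tau,\quad|\zeta|\le C\gamma(\rho),\quad|\beta|\le C_\rho,\quad\max_i\beta_i\le C_\rho\tau. \tag{3.2}$$

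**Lemma 3.2.** *For every sequence of orders and every fixed $v\in\mathbb R^q$, we have $\sum_i(v\cdot d_i)^2\to|v|^2$ in $L^1$. Moreover, $z$ converges in distribution to $Z$.*

**Proof:** We may take $|v|=1$. Let $V=\sum_i(v\cdot d_i)^2$, so that $EV=1$. Let $d_i'=\Delta_{i|<i}u^i$ and $V'=\sum_i(v\cdot d_i')^2$. By (3.1),

$$|V-V'|\le3\sum_i\zeta_i\omega_i\le C\gamma(\rho).$$

We have $|d_i'|\le2\beta_i$ and $\delta_j(d_i')\le4\beta_i\sum_{l\in B_{\rho+1}(i)}D_{jl}$. Therefore

$$\delta_j(V')\le16\sum_i\beta_i^2\sum_{l\in B_{\rho+1}(i)}D_{jl},$$

and $|\delta(V')|\le C_\rho(\sum_i\beta_i^4)^{1/2}\le C_\rho\tau$. Lemma 3.1 now gives $E|V-1|\le C\gamma(\rho)+C_\rho\tau$. Let $n\to\infty$ and then $\rho\to\infty$.

A martingale whose differences are uniformly $o(1)$, and whose sum of squared differences tends to 1 in probability, is asymptotically standard normal (McLeish, 1974). This applies to every $v\cdot z$ and proves the second claim. □

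A sequence $K=K_n\ge1$ is *admissible* if either

- $K\tau\to0$, or
- $K\tau^2\to0$ and all $\eta_c$ are bounded away from zero.

A sequence of structures is admissible if $\max_i|\Pi_i|\le K$ for such a $K$.

**Lemma 3.3.** *For admissible $K$, there is $\lambda>0$ such that $P(c\mid X_S)\ge\lambda$ whenever $|S|\le K+1$ and $n$ is large. For admissible structures, $|\varphi_{ci}|\le C\omega_i$, and*

$$\sum_i\|\varphi_{ci}-\mu_c\cdot h_i\|^2\to0,\qquad \Gamma(H)=\tfrac12\sum_c\pi_c\sum_i\|\mu_c\cdot h_i\|^2+o(1).$$

*In particular, $\Gamma(H)$ is bounded.*

**Proof:** Write $A_S=P(c\mid X_S)$. Lemma 3.2 gives $EA_S\to\pi_c$. Lemma 3.1 gives $|A_S-EA_S|\le C\tau|S|$ and $\mathrm{Var}A_S\le C\tau^2|S|$. This proves the lower bound in either case of admissibility. It also shows that $\|A_S-\pi_c\|\to0$ uniformly over $|S|\le K+1$. Since $\varphi_{ci}=\Delta_{i|\Pi_i}\eta_c(z)/A_{\Pi_i}$, we obtain $|\varphi_{ci}|\le C\omega_i$.

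Let $g(t)=\eta_c(t)-\pi_c\mu_c\cdot t$. Then $E\nabla g(z)\to E\nabla g(Z)=0$. Taylor's theorem gives

$$g(z)=g(z^i)+u^i\cdot\nabla g(z)+O(\beta_i^2).$$

Apply $\Delta_{i|\Pi_i}$. The first term contributes at most $C\zeta_i$. In the second, we may first condition on $X_T$, where $T=\Pi_i\cup B_{\rho+1}(i)$. Its contribution therefore has norm at most

$$\beta_i\bigl\|E[\nabla g(z)\mid X_T]\bigr\|\le\beta_i\Bigl(|E\nabla g(z)|+C\tau\sqrt{K+k(\rho+1)}\Bigr)=\beta_i\,o(1),$$

uniformly in $i$. By (3.2), $\sum_i\|\Delta_{i|\Pi_i}g(z)\|^2\le C\gamma(\rho)^2+o(1)$ for each $\rho$. Hence this sum tends to zero. The first limit follows from

$$\varphi_{ci}-\mu_c\cdot h_i=\frac{\Delta_{i|\Pi_i}g(z)+(\pi_c-A_{\Pi_i})\,\mu_c\cdot h_i}{A_{\Pi_i}}$$

and $|h_i|\le\omega_i$.

Finally, $E[\varphi_{ci}\mid X_{\Pi_i}]=0$, so

$$\begin{aligned}I(X_i;Y\mid X_{\Pi_i})&=\sum_cE\bigl[P(c\mid X_{\Pi_i})(1+\varphi_{ci})\log(1+\varphi_{ci})\bigr]\\&=\tfrac12\sum_c\pi_c\|\varphi_{ci}\|^2+\omega_i^2\,o(1),\end{aligned}$$

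uniformly in $i$. Summing over $i$ proves the formula for $\Gamma(H)$. □

A structure that omits dependence among the features may count evidence several times, and then $\Gamma(H)$ can exceed $\Gamma^*$. The next lemma shows that this requires an unbounded loss of fit to the features. Define

$$W=\sqrt{P_H(X)/P_X(X)},\qquad J(H)=-\log EW,$$

$$\psi_i=P(X_i=1\mid X_{<i})-P(X_i=1\mid X_{\Pi_i}).$$

Jensen's inequality gives $0\le J(H)\le\frac12\mathrm{KL}(P_X\|P_H)$. If $g$ is a function of $X_{F_i}$ with $E[g\mid X_{\Pi_i}]=0$, then

$$E[g\mid X_{<i}]=\psi_i\,\bigl(g|_{x_i=1}-g|_{x_i=0}\bigr). \tag{3.3}$$

**Lemma 3.4.** *Every structure satisfies $E[W\exp(\frac12\sum_i\psi_i^2)]\le1$. For admissible structures with $J(H)$ bounded,*

$$\Gamma(H)=\Gamma^*-R(H)+o(1).$$

**Proof:** Factor $W$ along the order. Given $X_{<i}$, the mean of its $i$th factor is the Hellinger affinity of two distributions at total variation distance $|\psi_i|$. This affinity is at most $\sqrt{1-\psi_i^2}\le e^{-\psi_i^2/2}$. Iterated conditioning proves the first claim.

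Suppose that $EW\ge a>0$, and choose $M$ with $e^{-M/2}\le a/2$. By the first claim, the event $\Omega=\{\sum_i\psi_i^2\le M\}$ satisfies $E[W1_\Omega]\ge a/2$. Since $EW^2=1$, we have $P(\Omega)\ge a^2/4$.

Let $T=\sum_i\omega_i^2|\psi_i|$. On $\Omega$, the Cauchy–Schwarz inequality gives $T=O(\tau)$. Moreover, $\delta_j(\psi_i)\le2D_{ji}$, so $|\delta(T)|=O(\tau)$ and $\mathrm{Var}\,T=O(\tau^2)$. Because $P(\Omega)$ is bounded below, Chebyshev's inequality yields $ET=O(\tau)$.

Fix $c$ and put $g_i=\mu_c\cdot h_i$. We have $\Delta_{i|\Pi_i}g_i=g_i$ and $\Delta_{i|<i}g_i=g_i-E[g_i\mid X_{<i}]$. Both projections are self-adjoint, so for every $f$,

$$E\bigl[g_i(\Delta_{i|<i}-\Delta_{i|\Pi_i})f\bigr]=-E\bigl[f\,E[g_i\mid X_{<i}]\bigr].$$

For $f=\mu_c\cdot z^i$, the left side has absolute value at most $C\omega_i\zeta_i$. For $f=\mu_c\cdot u^i$, the right side has absolute value at most $C\beta_i\omega_iE|\psi_i|$, by (3.3). Adding these bounds gives

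$$\sum_i\bigl|E[g_i\,\mu_c\cdot(d_i-h_i)]\bigr|\le C\gamma(\rho)+C_\rho\sqrt{ET}.$$

The left side does not depend on $\rho$, so it tends to zero. Hence

$$|\mu_c|^2=\sum_i\|\mu_c\cdot d_i\|^2=\sum_i\|\mu_c\cdot h_i\|^2+\sum_i\|\mu_c\cdot(d_i-h_i)\|^2+o(1).$$

Multiply by $\pi_c/2$, sum over $c$, and apply Lemma 3.3. □

We say that $H$ *covers radius $\rho$* if each $\Pi_i$ contains all predecessors of $i$ in $B_\rho(i)$.

**Lemma 3.5.** *There is a function $\bar R(\rho)\to0$ such that $R(H)\le\bar R(\rho)$ for every $n$ and every $H$ covering radius $\rho$.*

**Proof:** Use the decomposition $z=z^i+u^i$ at a radius $\rho_0<\rho$. A predecessor of $i$ outside $\Pi_i$ is at distance more than $\rho-\rho_0-1$ from every coordinate on which $u^i$ depends. Apply Lemma 3.1 to remove these predecessors from both conditional expectations in $\Delta_{i|<i}u^i$. Together with (3.1), this gives

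$$|d_i-h_i|\le2\zeta_i+4\beta_i\,k(\rho_0+1)\,\gamma(\rho-\rho_0-1).$$

Thus $R(H)\le C\gamma(\rho_0)^2+C_{\rho_0}\gamma(\rho-\rho_0-1)^2$. Choose first $\rho_0$ and then $\rho$ large. □

**Lemma 3.6.** *Let $\Xi_c=\sum_iE[\varphi_{ci}\mid X_{<i}]$. For admissible structures,*

$$E\Bigl|\sum_i\log(1+\varphi_{ci})-\ell_c(z)-\Xi_c\Bigr|\le C\sqrt{R(H)}+o(1).$$

**Proof:** Let $e_i=\varphi_{ci}-\mu_c\cdot d_i$. Lemma 3.3 gives $\sum_i\|e_i\|^2\le CR(H)+o(1)$. The expression

$$\sum_i\varphi_{ci}-\mu_c\cdot z-\Xi_c=\sum_i\bigl(e_i-E[e_i\mid X_{<i}]\bigr)$$

is a sum of martingale differences, so its squared norm is at most $\sum_i\|e_i\|^2$. By Lemma 3.2,

$$E\Bigl|\sum_i\varphi_{ci}^2-|\mu_c|^2\Bigr|\le C\sum_i\omega_i\|e_i\|+o(1).$$

Also $\sum_i|\varphi_{ci}|^3\le C\tau$. Expanding each logarithm to second order completes the proof. □

## 3. The limit of the learned classifier

From these lemmas, we obtain the main result.

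**Theorem 3.1.** *Suppose that $K=3\log_2N$ is admissible, and that there are DAGs $G=G_n$ on the features with*

$$\mathrm{KL}(P_X\|P_G)\to0,\qquad s(G)\log N=o(N).$$

*Then maximizing BIC over all ANB structures has the discriminant limit. The same holds for maximizing BDeu over the structures with $s(H)\le s_n$, provided that $s_n/s(G)\to\infty$ and $s_n\log N=o(N)$.*

If the features follow a Bayesian network of bounded in-degree, the conditions on $G$ hold whenever $N/(n\log n)\to\infty$. Neither $G$ nor its order is given to the learner, and faithfulness is not assumed.

**Proof:** Since $s(G)\ge n$, we have $n\log N=o(N)$. Let $\hat H$ be the selected structure. For BIC, comparison with naive Bayes gives $\frac r2(s(\hat H)-n)\log N\le Nn\log2$. Thus, for either score, $s(\hat H)\le N^3$ when $n$ is large. We therefore need only consider parent sets of size at most $K$.

*1. A uniform upper bound on the score.* Put $p(H)=s(H)\log N/N$. By (2.1), $\mathrm{BIC}/N$ equals, up to a term that does not depend on $H$,

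$$\Lambda(H)=\hat E\log\frac{P_H}{P_X}+\sum_i\hat E\log(1+\varphi_{Yi})+\sum_iO_i-\frac r2p(H).$$

Here $O_i$ is the gain from replacing the true table of $X_i$ by its maximum likelihood estimate. The chain rule gives $0\le O_i\le\kappa_i$, where $\kappa_i=\mathrm{KL}(\hat P_{F_i,Y}\|P_{F_i,Y})$.

Let $a_i=(|\Pi_i|+3)\log n/N$ and $a(H)=\sum_ia_i$. With probability tending to one, the following hold simultaneously for all structures under consideration:

$$\hat E\log(P_H/P_X)\le-2J(H)+2a(H), \tag{3.4}$$

$$\bigl|\hat E\log(1+\varphi_{Yi})-I(X_i;Y\mid X_{\Pi_i})\bigr|\le C\omega_i\sqrt{a_i}, \tag{3.5}$$

$$\kappa_i\le4r\,2^{|\Pi_i|}/N+2a_i. \tag{3.6}$$

For (3.4), apply Markov's inequality to the product of $W$ over the samples, as in Barron and Cover (1991). The failure probability for $H$ is at most $e^{-Na(H)}$, and these probabilities sum to at most $n^{-2n}$. Hoeffding's inequality and Theorem 2.1 give (3.5) and (3.6), each with failure probability at most $2e^{-Na_i}$. Their sum over all pairs $(i,\Pi_i)$ is $O(1/n)$.

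For every $\epsilon>0$, there is a constant $C_\epsilon$ with $j+3\le\epsilon2^j+C_\epsilon$ for all $j\ge0$. Thus $a(H)\le\epsilon p(H)+C_\epsilon n\log n/N$. It follows that $a(H)$ and $\sqrt{a(H)}$ are both $o(1)(1+p(H))$, uniformly in $H$. Since $\sum_i\omega_i\sqrt{a_i}\le C\sqrt{a(H)}$ and $r\ge2$, we obtain

$$\Lambda(H)\le\Gamma(H)-2J(H)-\tfrac12p(H)+o(1) \tag{3.7}$$

uniformly in $H$.

*2. A lower bound on the best score.* Fix $\rho$. Form $G^\rho$ by adding to each parent set of $G$ all predecessors in $B_\rho(i)$. Then $s(G^\rho)\le2^{k(\rho)}s(G)$, so $G^\rho$ is eventually a candidate for either score, and $p(G^\rho)\to0$.

Adding parents does not increase the divergence, so $\mathrm{KL}(P_X\|P_{G^\rho})\to0$. Pinsker's inequality gives $E|\log(P_{G^\rho}/P_X)|\le\mathrm{KL}+\sqrt{2\mathrm{KL}}\to0$. By (3.5) and Lemmas 3.4 and 3.5,

$$\Lambda(G^\rho)\ge\Gamma^*-\bar R(\rho)-o_P(1).$$

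By (2.3), log BDeu and BIC differ by $o(N)$ on all structures with $s(H)\le s_n$, apart from a term common to all structures. Since $\rho$ is arbitrary, for either score there is a deterministic sequence $\epsilon_n\to0$ such that, with probability tending to one,

$$\Lambda(\hat H)\ge\Gamma^*-\epsilon_n. \tag{3.8}$$

*3. The selected structure.* Fix any sequence of datasets satisfying (3.4)–(3.8), and write $H=\hat H$. It suffices to prove convergence along every such sequence. From here on, only the test point is random.

Since $\Gamma(H)$ is bounded, (3.7) and (3.8) show that $J(H)$ is bounded. Lemma 3.4 then turns these two inequalities into

$$R(H)+2J(H)+\tfrac12p(H)\to0 .$$

In particular, $E(W-1)^2=2-2e^{-J(H)}\to0$. The first part of Lemma 3.4 gives

$$E\Bigl[W\Bigl(e^{\frac12\sum_i\psi_i^2}-1\Bigr)\Bigr]\le1-e^{-J(H)}\to0.$$

Hence $W\to1$ and $\sum_i\psi_i^2\to0$ in probability. By (3.3), $|\Xi_c|\le C\sum_i\omega_i|\psi_i|\to0$ in probability. Write $Q_c=Q_H(\cdot\mid c)$. Equation (2.1) and Lemma 3.6 now give

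$$\log\frac{Q_c(X)}{P_X(X)}-\ell_c(z(X))\to0\quad\text{in probability}. \tag{3.9}$$

*4. The estimated parameters.* By (3.9), $Q_c/P_X$ converges in distribution under $P_X$ to $e^{\ell_c(Z)}$, which is positive and has mean one. By Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4), a sequence of events then has vanishing probability under $Q_c$ if and only if it does under $P_X$.

Let $\theta_i$ and $\hat\theta_i$ be the true and fitted tables for class $c$. Define the following function of $X_{\Pi_i}$:

$$\nu_i=\tfrac12\sum_{x_i}\Bigl(\sqrt{\hat\theta_i}-\sqrt{\theta_i}\Bigr)^2 .$$

The EAP table is the conditional distribution of a smoothed empirical distribution $\tilde P$ of $(X_{F_i},Y)$, which is within $\ell^1$ distance $2/N$ of $\hat P$. Marginalization does not increase Hellinger distance. The triangle inequality therefore gives

$$2\sum_{x_{\Pi_i}}P(x_{\Pi_i},c)\,\nu_i\le4\sum_{x_{F_i},y}\bigl(\sqrt{\tilde P}-\sqrt P\bigr)^2\le8\kappa_i+\frac{16}N.$$

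By Lemma 3.3, $P(x_{\Pi_i},c)\ge\lambda P(x_{\Pi_i})$. Thus (3.6) and $p(H)\to0$ imply $E\sum_i\nu_i\to0$. Consequently, $\sum_i\nu_i\to0$ in $Q_c$-probability.

Let $y_i=\sqrt{\hat\theta_i/\theta_i}-1$, evaluated at $X$. Under $Q_c$ and given $X_{<i}$, it has mean $-\nu_i$ and second moment $2\nu_i$. Stop just before the partial sum of the predictable variables $\nu_i$ exceeds $\epsilon$. The stopped martingale $\sum_i(y_i+\nu_i)$ has second moment at most $2\epsilon$, and the stopped sum $\sum_iy_i^2$ has mean at most $2\epsilon$. The probability of stopping early tends to zero.

As $\epsilon$ is arbitrary, $\sum_iy_i$ and $\sum_iy_i^2$ tend to zero in $Q_c$-probability. Therefore

$$\hat Q(X\mid c)/Q_c(X)=\prod_i(1+y_i)^2\to1$$

in probability under $Q_c$, and hence under $P_X$. So (3.9) also holds for $\hat Q(\cdot\mid c)$. Finally, (3.6) implies that the fitted class prior tends to $\pi$. Bayes' rule and bounded convergence give $\mathcal E\to0$. □

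The selected arcs do more than describe the features. For example, take independent triples $(A,B,C)$ of signs, with $A$ and $B$ independent and uniform and $E[C\mid A,B]=\vartheta AB$. Let $z$ be the normalized sum of the $C$ variables. Lemma 3.3 gives $\Gamma\to(1-\vartheta^2)\Gamma^*$ for the true DAG of the features. The remaining fraction $\vartheta^2$ is recovered by arcs between the independent variables $A$ and $B$.

Algorithm 1 needs no accurate DAG model of the features.

**Theorem 3.2.** *Suppose that $k(\rho)\gamma(\rho)\to0$ and that $P_X$ is a Markov network on $U$. Suppose also that $I(X_i;X_j\mid X_S)$ is at least a positive constant for every edge $ij$ of $U$ and every set $S$ of at most $m$ other features. For each $\epsilon>0$, there are constants $\rho$ and $M$ such that Algorithm 1 satisfies $\mathcal E\le\epsilon$ for all large $n$ and all $N\ge Mn$. In particular, it has the discriminant limit when $N/n\to\infty$ and $\rho\to\infty$ sufficiently slowly.*

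The decay condition holds for the Markov chains of Chapter 2. It holds for the Dobrushin example on grids, and on arbitrary graphs when $\alpha<1/m$.

**Proof:** By Theorem 2.1, with probability tending to one, all marginals on at most $m+2$ features satisfy $\mathrm{KL}(\hat P\|P)\le C\log n/N$. By (2.3), each log Bayes factor is $N\hat I+O(\log N)$, where $\hat I$ is the empirical conditional mutual information.

For an edge of $U$, $\hat I$ is bounded below by continuity. For a nonadjacent pair $i,j$, condition on the neighbors of $i$. The true marginal satisfies this independence, so $\hat I\le\mathrm{KL}(\hat P\|P)$ and the log Bayes factor is $O(\log N)$. Thus step (1) returns $U$. It remains to analyze the fixed structure $H$ in which $\Pi_i$ consists of the predecessors in $B_\rho(i)$.

Lemma 3.1 gives $|\psi_i|\le\gamma(\rho)$. By (3.3), changing $x_j$ changes $E[\varphi_{ci}\mid X_{<i}]$ by at most $C\omega_i\gamma(\rho)$ if $j\in B_\rho(i)$, and by at most $C\omega_iD_{ij}$ otherwise. Hence $|\delta(\Xi_c)|\le Ck(\rho)\gamma(\rho)$. Since $E\Xi_c=0$, Lemmas 3.1, 3.5, and 3.6 yield

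$$E\Bigl|\log\frac{Q_H(X\mid c)}{P_H(X)}-\ell_c(z)\Bigr|\le C\sqrt{\bar R(\rho)}+Ck(\rho)\gamma(\rho)+o(1). \tag{3.10}$$

The factor $P_H$ cancels from the class posterior.

Let $\xi_i$ be the largest estimation error in the table of $X_i$. Each row has probability at least $\lambda b^{k(\rho)}$, so the mean of $|\xi|^2$ over the data is at most $C_\rho n/N$. For large $n$, all true table entries are at least $b/2$.

Fix data with $|\xi|\le b/4$, and let $\chi_i=\log(\hat\theta_i/\theta_i)$. Then $|\chi_i|\le C\xi_i$, and

$$E[\chi_i\mid X_{\Pi_i}]=\sum_{x_i}\frac{\hat\theta_i-\theta_i}{1+\varphi_{ci}}+O(\xi_i^2)=O(\xi_i\omega_i+\xi_i^2).$$

Also $\delta_j(\sum_i\chi_i)\le C\sum_{i\in B_\rho(j)}\xi_i$. Lemma 3.1 therefore gives $\|\sum_i\chi_i\|\le C_\rho|\xi|$.

The class posterior is a bounded Lipschitz function of the class log scores, and the fitted prior converges to $\pi$. Choose $\rho$ to make (3.10) small, and then choose $M$ large. □

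# Chapter 4. Comparisons

## 1. Comparison with the Bayes classifier

**Corollary 4.1.** *Suppose that a learning method has the discriminant limit. In statements 1 and 2, let $r=2$ and $q=1$, and let $\eta_2$ be strictly increasing with $\eta_2(t_0)=\frac12$.*

1. *The error rate minus the Bayes error converges to*
$$\left|\int_{t_0}^{t^*}(2\eta_2(t)-1)\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\right|,\qquad t^*=\frac{\mu_1+\mu_2}2+\frac{\log(\pi_1/\pi_2)}{\mu_2-\mu_1}.$$
*The classifier is thus asymptotically Bayes optimal if and only if $t^*=t_0$. This holds for every symmetric link, that is, whenever $\eta_2(-t)=\eta_1(t)$.*
2. *If the class prior alone is chosen to minimize the error on an independent sample whose size tends to infinity, the resulting ANB is asymptotically Bayes optimal.*
3. *For any $r$, let $\eta_c(t)\propto\exp(b_c+v_c\cdot t)$, where the vectors $v_c-v_1$ span $\mathbb R^q$. Then a fixed affine map of the fitted log odds differs from the true log odds by $o_P(1)$.*

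**Proof:** In the binary case, $\mu_1<0<\mu_2$, and the fitted log odds equal $(\mu_2-\mu_1)(z-t^*)+o_P(1)$. The Bayes classifier thresholds $z$ at $t_0$, so Lemma 3.2 gives the formula. A symmetric link has $\pi_1=\pi_2$, $\mu_1=-\mu_2$, and $t_0=0$.

Changing the prior shifts the log odds by an arbitrary constant, and one fixed shift moves $t^*$ to $t_0$. The thresholds of a given score form a class of VC dimension one. Their empirical errors therefore converge uniformly, which proves statement 2.

For statement 3, it suffices to show that the vectors $\mu_c-\mu_1$ span $\mathbb R^q$, since $z$ is then an affine function of the limiting log odds. If $t$ is orthogonal to all of them, then $\sum_c\pi_c\mu_c=0$ implies $\mu_c\cdot t=0$ for every $c$. On the other hand,

$$\sum_c(v_c\cdot t)\,\pi_c\,\mu_c\cdot t=E\,\mathrm{Var}_{c\sim\eta(Z)}(v_c\cdot t),$$

which is positive unless $t=0$. □

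For links approaching a step at $t_0=0.75$, we get $\pi_2\approx0.227$ and $t^*\approx1.184$. The Bayes error approaches zero, while the error of the untuned ANB approaches about $0.108$. Additional data do not reduce this limiting error anywhere in the range of Theorem 3.1.

## 2. Comparison with other learning methods

First, the accuracy above does not come from approximating an I-map.

**Proposition 4.1.** *Suppose that $\eta$ is not constant. Let $\mathcal L_c$ have density $\eta_c/\pi_c$ with respect to $\mathcal N(0,I)$. Every admissible sequence of structures satisfies*

$$\liminf\mathrm{KL}(P\|Q_H)\ge\sum_c\pi_c\,\mathrm{KL}\bigl(\mathcal L_c\,\|\,\mathcal N(\mu_c,I)\bigr)>0 .$$

**Proof:** Consider a subsequence on which $\mathrm{KL}(P\|Q_H)$ is bounded. By (2.2) and Lemma 3.3, $\mathrm{KL}(P_X\|P_H)$ is bounded, and so is $J(H)$. Lemma 3.4 gives $\Gamma(H)\le\Gamma^*+o(1)$. Lemma 3.2 gives

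$$I(X;Y)\to\sum_c\pi_c\mathrm{KL}(\mathcal L_c\|\mathcal N(0,I))=\Gamma^*+\sum_c\pi_c\mathrm{KL}(\mathcal L_c\|\mathcal N(\mu_c,I)).$$

Now apply (2.2). The bound is zero only if $\eta_c=\pi_ce^{\ell_c}$ for all $c$. Since $\eta$ is bounded, this forces it to be constant. □

Thus, when $\tau=O(n^{-1/2})$ and $\eta$ is nonconstant and bounded away from zero, an I-map ANB needs $2^{\Omega(n)}$ parameters.

Next, consider learning a GBN with the PC algorithm (Spirtes, Glymour, & Scheines, 2000), with no limit on the order of its tests. It keeps an edge only if dependence is declared given every subset of the other remaining neighbors of either endpoint.

**Proposition 4.2.** *Let each test use the sign of the BIC approximation to the log Bayes factor. If $\tau\log N\to0$, then any BNC on the resulting skeleton has accuracy at most $\max_c\pi_c+o(1)$.*

**Proof:** A test with conditioning set $S$ has likelihood gain at most $N\log2$ and penalty at least $2^{|S|-1}\log N$. For $N\ge5$, it declares independence whenever $2^{|S|}\ge N$. Every degree is therefore at most $\lceil\log_2N\rceil$, and the Markov blanket $T$ of the class has at most $\lceil\log_2N\rceil^2$ elements. By Lemma 3.1, the accuracy is at most

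$$E\max_cP(c\mid X_T)\le\max_cP(c)+C\tau\sqrt{|T|}.\qquad\square$$

For $\tau=O(n^{-1/2})$, this learner needs $e^{\Omega(\sqrt n)}$ samples to improve on a constant prediction, whereas Algorithm 1 uses $O(n)$. This agrees with the very small Markov blankets that Kikuya (2021) observed for constraint-based GBNs, although those experiments used a different search and BDeu tests.

Finally, the linear sample size cannot be improved in order.

**Proposition 4.3.** *Let the features be independent and uniform, and let the link be binary and symmetric. Let $z_a=n^{-1/2}\sum_ja_j(2x_j-1)$, with $a$ uniform on $\{-1,1\}^n$. If $N=o(n)$, the average accuracy of every learner is at most $\frac12+o(1)$.*

**Proof:** Let $a$ and $a'$ be independent draws from the posterior given the data, and let $f=2\eta_2-1$. By the Cauchy–Schwarz inequality, the accuracy is at most

$$\tfrac12+\tfrac12\bigl(E[f(z_a(X))f(z_{a'}(X))]\bigr)^{1/2}.$$

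Data processing gives $I(a;a')\le N\log2$. For independent uniform signs, the event $|a\cdot a'|>\epsilon n$ has probability at most $2e^{-\epsilon^2n/2}$. Its actual probability is therefore at most $(N+1)\log2/(\epsilon^2n/2-\log2)$, which tends to zero. The central limit theorem now shows that $(z_a,z_{a'})$ converges to a pair of independent standard normal variables. Since $f$ is bounded and odd, the expectation tends to zero. □

# Chapter 5. Conclusion

In this paper, we determined the classifier that generative ANB learning produces when the class variable has many weak parents. From nearly linear to nearly exponential sample sizes, it converges to the same linear discriminant of the true index, although it remains far from the true joint distribution. For two classes and an increasing link, its entire excess error comes from the decision threshold, so tuning one parameter attains the Bayes error. We also showed that CI tests among the features alone approach this limit with a linear number of samples.

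Several cases remain open. The proofs use a smooth link, and they do not cover strong parents or children of the class alongside its weak parents. The result for BDeu requires a bound on the size of the network, whereas the result for BIC does not. It would also be useful to know how far the decay condition on the features can be weakened.
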